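\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\1{\mathbf 1}

\title{Benefits of depth by finite differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Telgarsky (2016) exhibited a ReLU network of depth $\Theta(k^3)$ and constant width
  which is far in $L^1$ from every $k$-layer network of semi-algebraic gates,
  and from every boosted decision tree, below an exponential size.
  This note proves the full theorem from scratch, with the same target and the same size bounds,
  and with the error raised from $1/64$ to $3/16$.
  The comparison of oscillation counts is replaced by a single difference operator,
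  which fixes the centered target, erases polynomials when iterated, and does not increase the $L^1$ norm.
  The same argument shows that, as $k$ grows, the shallow networks do essentially no better than a constant.
\end{abstract}

\section{Setting and main results}
\label{sec:intro}

A neural network computes a function on $\R^d$ one layer at a time.
Layer $0$ holds the coordinates of the input, and is not counted towards depth or size.
Each later node applies a function, its \emph{gate}, to values from earlier layers,
and one node is designated as the output.
The most familiar example is the \emph{ReLU gate} $v\mapsto\sigma(\langle a,v\rangle+b)$,
with $\sigma(z):=\max\{0,z\}$.
Its parameters are $b$ and the entries of $a$, and different nodes may share parameters.

\citet{T16} proved that removing layers from such a network can cost exponentially many nodes,
even if the shallower network is given far more powerful gates.
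The aim of this note is a simpler proof of that theorem.

\subsection{Main result}

The shallow networks below use \emph{semi-algebraic gates},
a class containing ReLU, maximum, threshold, and polynomial gates;
these and decision trees are defined in Section~\ref{sec:sa}.
The statement is Theorem~1.1 of \citet{T16}, with $3/16$ in place of $1/64$.

\begin{theorem}
  \label{thm:main}
  For all integers $k,d\geq1$, some ReLU network with $2k^3+8$ layers, $3k^3+12$ nodes,
  and $4+d$ distinct parameters computes a function $f:\R^d\to\R$ such that
  \[
    \int_{[0,1]^d}|f(x)-g(x)|\,dx\geq\frac3{16}
  \]
  whenever, for some positive integers $t,\alpha,\beta$, the function $g$ is either
  \begin{itemize}
    \item computed by a network of $(t,\alpha,\beta)$-semi-algebraic gates
      with at most $k$ layers and at most $2^k/(t\alpha\beta)$ nodes, or
    \item a linear combination of at most $t$ decision trees, each having at most $2^{k^3}/t$ nodes.
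  \end{itemize}
\end{theorem}

The target is Telgarsky's triangle wave.
His proof rounds $f$ and $g$ to classifiers, counts how often each one changes value,
and then counts the intervals on which they disagree.
The proof here uses a symmetry instead: a tiny shift turns $f-1/2$ into its negative.
Taking half the difference between a function and its shift therefore leaves $f-1/2$ unchanged,
but lowers the degree of a polynomial.
Doing this repeatedly to the error $f-g$ deletes $g$, except near its breakpoints,
and what remains is $f-1/2$.
Since the $L^1$ norm never goes up along the way, the error must have been large to begin with.

The complete argument is in Section~\ref{sec:proof}.
Section~\ref{sec:bib} compares it with earlier proofs and credits its ingredients.

\subsection{Companion result}

The constant $1/2$ is computed by a single gate and has $L^1$ error $1/4$.
With no further work, the proof shows that shallow networks can hardly improve on it, in any $L^p$ norm.

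\begin{theorem}
  \label{thm:sharp}
  Let $f$ be the target constructed for Theorem~\ref{thm:main},
  and let $g$ be a network as in its first item.
  Then for every real $p\geq1$,
  \[
    \int_{[0,1]^d}|f-g|^p\geq(1-\epsilon_k)\int_{[0,1]^d}|f-1/2|^p,
    \qquad\text{where }\epsilon_k:=2^{-2-(k-1)(k^2-2)/2}.
  \]
\end{theorem}

\section{Semi-algebraic gates, trees, and pieces}
\label{sec:sa}

The two classes of approximants are those of \citet{T16}.

\begin{definition}
  A gate $\phi$ is \emph{$(t,\alpha,\beta)$-semi-algebraic} if there are polynomials $q_1,\ldots,q_t$
  of degree $\leq\alpha$, called its \emph{tests}, such that $\phi$ is a finite sum of terms
  \[
    P(v)\prod_{i\in L}\1[q_i(v)<0]\prod_{i\in U}\1[q_i(v)\geq0],
  \]
  each with its own sets $L,U\subseteq\{1,\ldots,t\}$ and its own polynomial $P$ of degree $\leq\beta$.
\end{definition}

Thus, once the signs of the tests are fixed, the gate is a polynomial of degree $\leq\beta$.
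The parameters of an approximating network are regarded as coefficients of these polynomials.

\begin{definition}
  A \emph{decision tree} is a binary tree with a constant at each leaf
  and a test $\langle a,x\rangle-b\geq0$ at each internal node.
  Its value at $x$ is the constant reached by following the outcomes of the tests down from the root.
\end{definition}

Finally, say that $G:[0,1]\to\R$ \emph{has $N$ pieces of degree $<D$} if deleting finitely many points
from $[0,1]$ leaves at most $N$ disjoint open intervals, on each of which $G$ is a polynomial of degree $<D$.
Nothing is required at the deleted points.

\section{Benefits of depth}
\label{sec:proof}

There are three steps.
\begin{enumerate}
  \item A function which is negated by a short shift is far from every function with few pieces of low degree.
  \item Along a line, shallow networks and trees have few pieces of low degree.
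  \item A deep network, once centered, can be negated by an exponentially short shift.
\end{enumerate}

\subsection{Approximation via differencing}

\begin{lemma}
  \label{lem:diff}
  Let $h>0$, let $F:\R\to\R$ be continuous with $F(z+h)=-F(z)$ for all $z$,
  and let $G$ have $N$ pieces of degree $<D$. Then
  \[
    \int_0^1|F-G|\;\geq\;\int_0^1|F|-ND\int_0^h|F|.
  \]
\end{lemma}

\begin{proof}
  Consider the linear operator
  \[
    (Au)(z):=\frac{u(z)-u(z+h)}2.
  \]
  It fixes $F$. It cancels the leading term of a polynomial, so $A^D$ annihilates polynomials of degree $<D$.
  By the triangle inequality, $\int_\R|Au|\leq\int_\R|u|$.

  Let $E$ equal $F-G$ on $[0,1]$ and $0$ elsewhere, and let $(a,b)$ be a piece of $G$.
  For $a<z<b-Dh$, the points $z,z+h,\ldots,z+Dh$ all lie in this piece, so $(A^DE)(z)=F(z)$. Hence
  \[
    \int_a^b|A^DE|\;\geq\;\int_a^b|F|-\int_{b-Dh}^b|F|\;=\;\int_a^b|F|-D\int_0^h|F|,
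  \]
  since $|F|$ has period $h$. (If $b-Dh\leq a$, the middle expression is at most $0$.)
  Now sum over the pieces and use $\int_\R|E|\geq\int_\R|A^DE|$.
\end{proof}

\subsection{Few layers, few pieces}

For $g:\R^d\to\R$ and $y\in\R^{d-1}$, write $g_y(z):=g(z,y)$ for $z\in[0,1]$.

\begin{lemma}
  \label{lem:pieces}
  If $g$ is computed by $m$ gates in at most $k$ layers, all $(t,\alpha,\beta)$-semi-algebraic,
  then $g_y$ has $\prod_{i=0}^{k-1}(1+mt\alpha\beta^i)$ pieces of degree $<1+\beta^k$.
  If $g$ is a linear combination of decision trees with $M\geq1$ nodes in total,
  then $g_y$ has $M$ pieces of degree $<1$.
\end{lemma}

\begin{proof}
  Suppose that on some open interval, every node in layers $0,\ldots,i$ is a polynomial in $z$
  of degree $\leq\beta^i$; this holds on $(0,1)$ for $i=0$.
  On that interval, the at most $mt$ tests of layer $i+1$ are polynomials in $z$ of degree $\leq\alpha\beta^i$.
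  Delete the roots of those which are not identically zero.
  At most $1+mt\alpha\beta^i$ open intervals remain.
  On each of them every test has constant sign,
  so every node in layers $0,\ldots,i+1$ is a polynomial of degree $\leq\beta^{i+1}$.
  Doing this to every current interval, for $i=0,\ldots,k-1$ in turn, gives the first claim.

  The trees have fewer than $M$ tests. Each is affine in $z$, so its outcome changes at no more than one point.
  Between these points $g_y$ is constant.
\end{proof}

\subsection{Many layers, short shift}

Let $\Delta(z):=\sigma(2\sigma(z)-4\sigma(z-1/2))$, with $n$-fold composition $\Delta^n$,
and let $\tau(z)$ be the distance from $z$ to the nearest even integer.
For $z\in[0,1]$, both $\Delta(z)$ and $\tau(2z)$ equal $\min\{2z,2-2z\}$.
For any real $z$, the number $\tau(z)\in[0,1]$ differs from $z$ or $-z$ by an even integer,
so $\Delta(\tau(z))=\tau(2\tau(z))=\tau(2z)$. By induction,
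\begin{equation}
  \label{eq:wave}
  \Delta^n(z)=\tau(2^nz)\qquad\text{for }z\in[0,1].
\end{equation}
Moreover $\tau(z+1)=1-\tau(z)$, as both sides are the distance from $z$ to the nearest odd integer.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Set $n:=k^3+4$ and $f(x):=\Delta^n(x_1)$.
  Each copy of $\Delta$ takes three ReLU gates in two layers, for a total of $2k^3+8$ layers and $3k^3+12$ nodes.
  The parameters are $2,-4,0,-1/2$ and the $d$ entries of $(1,0,\ldots,0)$.

  Set $h:=2^{-n}$ and $F(z):=\tau(z/h)-1/2$, so that $f(x)=F(x_1)+1/2$ on the cube by \eqref{eq:wave}.
  Then $F(z+h)=-F(z)$ and $\int_0^h|F|=\int_0^h|z/h-1/2|\,dz=h/4$, whence $\int_0^1|F|=1/4$.
  If $g_y$ has $N$ pieces of degree $<D$, then Lemma~\ref{lem:diff} with $G:=g_y-1/2$ gives
  \begin{equation}
    \label{eq:line}
    \int_0^1|f(z,y)-g(z,y)|\,dz\geq\frac{1-NDh}4.
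  \end{equation}
  Take $N$ and $D$ from Lemma~\ref{lem:pieces}. For trees, $ND\leq2^{k^3}$.
  For networks, put $s:=mt\alpha$, so that $s\geq1$ and $s\beta\leq2^k$. Then
  \begin{equation}
    \label{eq:count}
    ND\leq2\beta^k\prod_{i=0}^{k-1}(2s\beta^i)
    \leq2^{k+1}(s\beta)^{k(k+1)/2}
    \leq2^{(k+1)(k^2+2)/2}
    =2^{k^3+2-(k-1)(k^2-2)/2}.
  \end{equation}
  Since $(k-1)(k^2-2)\geq0$ for every integer $k\geq1$, both cases have $NDh\leq1/4$.
  So the right side of \eqref{eq:line} is at least $3/16$, and it remains only to integrate over $y\in[0,1]^{d-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
  Convexity gives $\int_\R|Au|^p\leq\int_\R|u|^p$,
  so Lemma~\ref{lem:diff} and its proof hold with $|\cdot|^p$ in place of $|\cdot|$.
  The lower bound in \eqref{eq:line} becomes $(1-NDh)\int_0^1|F|^p$,
  and \eqref{eq:count} says that $NDh\leq\epsilon_k$. Integrate over $y$ as before.
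\end{proof}

\section{Bibliographic notes and open problems}
\label{sec:bib}

The closest work is \citet{T16} itself.
The theorem, the target, the restriction to lines,
and the idea of viewing a shallow network as a piecewise polynomial all come from there.
That proof passes through ten lemmas and a corollary.
They convert pieces into crossings of the level $1/2$ and compare two crossing patterns;
merge the partitions of different nodes, tracking open and closed endpoints, and push them through gates;
encode trees as gates; and describe compositions of triangle functions.
Lemma~\ref{lem:diff} removes the crossings altogether, since it goes directly from pieces to $L^1$ error.
It also asks less of the other two steps.
It ignores endpoints, and of the target it needs only one symmetry and one integral.

Shorter arguments were already known for piecewise affine gates.
\citet{T15} treats classification error on a finite set,
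the course notes of \citet{T21} and \citet{Fleuret} treat $L^1$ error for univariate ReLU networks,
and \citet{AG21} treat exact classification of polygons by ReLU networks.
None of these statements covers Theorem~\ref{thm:main},
and the first three again compare the approximant with the wave by its position relative to $1/2$.
For pieces of higher degree, \citet[Lemma~E.4]{GKNV22} also use crossing numbers.
A bound on the crossings of $1/2$ cannot by itself give an error above $1/8$:
the function $\max\{f,1/2\}$ never drops below $1/2$, yet is at distance $1/8$ from $f$.
Differencing avoids this loss, and by Theorem~\ref{thm:sharp} it reaches the optimal value $1/4$ for networks as $k\to\infty$.

The tools used here are classical.
That a large $D$-th difference obstructs approximation by polynomials of degree $<D$
is the easy converse of the theorem of \citet{Whitney57} and of its $L^p$ form \citep{Brudnyi70}.
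The contribution of this note is to apply it with a step that makes the deep network's wave a fixed point,
so that the high degree of the shallow network costs nothing except near breakpoints.
Lemma~\ref{lem:pieces} keeps one partition for the whole network and refines it layer by layer.
This is a standard device, used in parameter space by \citet{BMM98} and in the VC bound of \citet{T16},
and in input space for ReLU networks by \citet{RPKGS17} and \citet{T21}.
Identity \eqref{eq:wave} is the familiar relation between the tent map and doubling;
repeated folding was used to study depth by \citet{MPCB14}.

Differencing relies on evenly spaced oscillations.
It therefore does not recover the variant in \citet{T16} for arbitrary triangle maps
under measures adapted to them, and the VC bounds of that paper are a separate matter.
Two questions about the method remain.
Is there an operator that can play the role of $A$ for uneven waves, such as the iterates of $4z(1-z)$?
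And is there one for gates, such as the sigmoid, that are not piecewise polynomial?

\begin{thebibliography}{99}

\bibitem[Amrami and Goldberg(2021)]{AG21}
A.~Amrami and Y.~Goldberg.
A simple geometric proof for the benefit of depth in ReLU networks.
arXiv:2101.07126, 2021.

\bibitem[Bartlett et~al.(1998)]{BMM98}
P.~L. Bartlett, V.~Maiorov, and R.~Meir.
Almost linear VC-dimension bounds for piecewise polynomial networks.
\emph{Neural Computation}, 10(8):2159--2173, 1998.

\bibitem[Brudnyi(1970)]{Brudnyi70}
Yu.~A. Brudnyi.
A multidimensional analog of a theorem of Whitney.
\emph{Mathematics of the USSR-Sbornik}, 11(2):157--170, 1970.

\bibitem[Fleuret(n.d.)]{Fleuret}
F.~Fleuret.
Deep learning, 6.1: Benefits of depth.
Course handout, \url{https://fleuret.org/dlc/}.

\bibitem[Gribonval et~al.(2022)]{GKNV22}
R.~Gribonval, G.~Kutyniok, M.~Nielsen, and F.~Voigtlaender.
Approximation spaces of deep neural networks.
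\emph{Constructive Approximation}, 55:259--367, 2022. arXiv:1905.01208.

\bibitem[Mont\'ufar et~al.(2014)]{MPCB14}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio.
On the number of linear regions of deep neural networks.
In \emph{NIPS}, 2014.

\bibitem[Raghu et~al.(2017)]{RPKGS17}
M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein.
On the expressive power of deep neural networks.
In \emph{ICML}, 2017.

\bibitem[Telgarsky(2015)]{T15}
M.~Telgarsky.
Representation benefits of deep feedforward networks.
arXiv:1509.08101, 2015.

\bibitem[Telgarsky(2016)]{T16}
M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{COLT}, PMLR 49:1517--1539, 2016. arXiv:1602.04485.

\bibitem[Telgarsky(2021)]{T21}
M.~Telgarsky.
Deep learning theory lecture notes. 2021.

\bibitem[Whitney(1957)]{Whitney57}
H.~Whitney.
On functions with bounded $n$th differences.
\emph{Journal de Math\'ematiques Pures et Appliqu\'ees} (9), 36:67--95, 1957.

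\end{thebibliography}

\end{document}
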